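# SignedHM: The Exact Rank Threshold and Minimax Rate for Training Full-rank Models on Low-rank Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedHM, a server maintains a full-rank network while its weaker clients run only low-rank versions of it. The convergence bound for this scheme contains a term that never vanishes. We ask whether the missing information is really lost: does the loss on low-rank networks determine the loss on full-rank ones? The answer depends on the number $s$ of positions at which a layer shares its weights. For an $m\times n$ layer, the exact threshold is rank $\min\{2s,m,n\}$. In particular, rank two determines the loss of a fully connected ReLU network of any width and depth. The reason is that Gaussian smoothing of a full-rank layer equals a signed average of rank-$2s$ layers, with weights independent of the data. This yields SignedHM, which converges on smooth non-convex networks with no error floor. For convex losses and wide layers, we determine the minimax error for every collection of client ranks above the threshold. With a common rank $r$ and $T$ stochastic gradients, it has order $T^{-1/2}+(r+s^{-1}\log T)^{-1/2}$.

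## 1 Introduction

Federated learning often involves devices that cannot hold the model being trained. FedHM, introduced by Yao et al. [1], handles this in four steps: (1) the server truncates the singular value decomposition (SVD) of each later layer, (2) each client trains factors of a rank it can afford, (3) the server multiplies the factors back together, and (4) it averages the products.

The convergence bound in [1] contains a term proportional to the truncation error $\kappa_\sigma$, which does not decrease with training. Its authors attribute this term to the differing capabilities of the devices. Residual terms also appear in analyses of compressed iterates [2], subnetwork training [3], and recent SVD-compressed clients [4]. These results concern particular algorithms. They do not say what low-rank clients can reveal about a model that none of them can run.

We therefore ask: **at what rank do FedHM's hybrid networks determine the loss of the full network, and what does it cost to use that information?**

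For a general smooth objective, only full rank suffices, since a bump can be placed away from all singular matrices. A network loss has more structure. Each example sees a weight matrix $W$ only through a product $WX$, where $X$ has some number $s$ of columns. Our key idea is to construct a signed measure on low-rank matrices that no such product can distinguish from a Gaussian centered at $W$.

Our contributions are as follows. (1) We construct this measure at rank $2s$ and bound its total variation. (2) We prove that $\min\{2s,m,n\}$ is the exact rank at which the loss is determined. Sufficiency needs no differentiability. (3) We obtain convergence to stationarity of the full-rank objective with no error floor, even when no client has full rank. (4) We prove matching minimax bounds for convex losses and heterogeneous ranks. To our knowledge, neither the threshold nor this rate was previously known.

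## 2 Federated Learning with Low-rank Clients

### 2.1 Overview

There are $P$ clients, and the objective is $f=\frac1P\sum_p f_p$. A model is $w=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{m_\ell\times n_\ell}$. As in [1], the first $\rho$ layers are unfactorized, and we count biases among them. Client $p$ can run only *hybrid networks*, which satisfy $\operatorname{rank}W_\ell\le r_{p,\ell}$ for $\ell>\rho$.

We write $\|\cdot\|$ for the Frobenius norm and $\mathcal M_r$ for the matrices of rank at most $r$. The matrix $G$ has independent standard Gaussian entries.

### 2.2 Weight Sharing

A **layer loss of multiplicity $s$** is a function

$$
f(W)=\mathbb E_\zeta\,\varphi(WX_\zeta;\zeta),\qquad W\in\mathbb R^{m\times n},\quad X_\zeta\in\mathbb R^{n\times s}.
$$

Here $X_\zeta$ is bounded. The measurable function $\varphi$ is continuous in its first argument and has polynomial growth, uniformly in $\zeta$. The earlier layers produce $X_\zeta$. The later layers, skip connections and labels are absorbed into $\varphi$.

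**Fully Connected Layers.** These have $s=1$.

**Convolution Layers.** Consider a stride-one, zero-padded convolution of an image $I$ with a kernel $K$. Up to transposition, the unrolling used in [1], taken from [5], is $W_{(o,v),(c,u)}=K_{o,c,u,v}$. Put $X_{(c,u),(x,y)}=I_{c,x+u,y}$. Output channel $o$ at pixel $(x,y)$ is then $\sum_v (WX)_{(o,v),(x,y+v)}$, with out-of-range columns read as zero. Thus we may take $s$ to be the number of pixels.

**Assumption 1.** Each $f_p$ is continuous with polynomial growth. For each $\ell>\rho$, when the other layers are fixed, it is a layer loss of multiplicity $s_\ell$ in $W_\ell$.

This covers feedforward and residual ReLU networks with cross-entropy loss and arbitrary bounded data.

### 2.3 Signed Factorization and Aggregation

Theorem 1 below assigns a signed measure $\nu_{W,\tau}$ on $\mathcal M_{2s}$ to each matrix $W$ and noise level $\tau$. Let $\nu_{w,\tau}$ be the product of these measures over the factorized layers, with the other layers held fixed.

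To *sample* a signed measure $\nu$ of total variation $\|\nu\|$, draw $M$ from $|\nu|/\|\nu\|$ and attach the weight $\Lambda=\|\nu\|\frac{d\nu}{d|\nu|}(M)$. Then $\mathbb E[\Lambda h(M)]=\int h\,d\nu$.

We retain FedHM's Frobenius decay, with $\lambda>0$:

$$
f_\lambda=f+\mathcal R_\lambda,\qquad \mathcal R_\lambda(w)=\frac\lambda2\sum_{\ell>\rho}\|W_\ell\|^2 .
$$

> **Algorithm 1: SignedHM.**
> **Input:** $w_0$, gradient budget $T$, noise level $\tau$, step size $\eta$, radius $\kappa$.
>
> Set $N=\lfloor\sqrt T\rfloor$. For $j=0,\dots,N-1$:
> 1. **Server:** draw $N$ independent weighted hybrid networks $(v_i,\Lambda_i)$ from $\nu_{w_j,\tau}$. Send each $v_i$ to an independently and uniformly chosen client.
> 2. **Client:** return a stochastic gradient $g_i$ of its loss at $v_i$.
> 3. **Server:** project $\frac1N\sum_i\Lambda_i g_i$ onto the ball of radius $\kappa$, obtaining $\hat g_j$. Set $w_{j+1}=w_j-\eta(\hat g_j+\nabla\mathcal R_\lambda(w_j))$.

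## 3 Theoretical Analysis

All proofs are in the Appendix.

### 3.1 The Rank Threshold

**Theorem 1 (Signed representation).** There is an absolute constant $C_0\ge1$ with the following property. For every $W\in\mathbb R^{m\times n}$, $\tau>0$ and $s\ge1$, there is a signed measure $\nu_{W,\tau}$ on $\mathcal M_{2s}$, with all absolute moments finite, such that

$$
\int h(MX)\,d\nu_{W,\tau}(M)=\mathbb E\,h\big((W+\tau G)X\big) \tag{1}
$$

for every $X\in\mathbb R^{n\times s}$ and every measurable $h$ of polynomial growth. Moreover,

$$
\|\nu_{W,\tau}\|\le\exp\!\Big(C_0\,s\big(m+n+\|W\|_{\rm op}^2/\tau^2\big)\Big). \tag{2}
$$

An $s\times s$ minor of $W$ is a layer loss of multiplicity $s$ that vanishes on $\mathcal M_{s-1}$. This suggests a threshold of $s$. In fact, the factor two is necessary.

**Theorem 2 (Exact threshold).**

(a) Suppose two objectives satisfying Assumption 1 agree on all hybrid networks with ranks at most $\min\{2s_\ell,m_\ell,n_\ell\}$. Then they agree on every network.

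(b) Let $1\le r<\min\{2s,m,n\}$ and $j\ge1$. There are two coercive layer losses $f_+,f_-$ of multiplicity $s$, with $C^j$ sample losses, whose values and gradients agree on $\mathcal M_r$, but for which

$$
\inf_W\max\{\|\nabla f_+(W)\|,\|\nabla f_-(W)\|\}>0 .
$$

Below the threshold, even exact knowledge of the objective and its gradient at every admissible model can therefore leave an error floor.

### 3.2 Convergence Analysis

**Assumption 2.** Each $\nabla f_p$ is $\beta$-Lipschitz, and $f\ge f_{\rm low}$. Stochastic gradients are unbiased, with second moment at most $\kappa^2$.

This is the smoothness and noise assumption of [1]. We do not need its further assumptions that the factors and the truncation errors stay bounded.

With sums and maxima over $\ell>\rho$, define

$$
S=\sum s_\ell,\quad D=\sum m_\ell n_\ell,\quad K_0=e^{C_0\sum s_\ell(m_\ell+n_\ell)},\quad B=\max\Big\{\frac\kappa\lambda,\ \max\|W_{\ell,0}\|\Big\}.
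$$

**Theorem 3 (No error floor).** Let Assumptions 1 and 2 hold, and let $r_{p,\ell}\ge\min\{2s_\ell,m_\ell,n_\ell\}$ for all $p$ and $\ell>\rho$. For $T\ge2$, run Algorithm 1 with $\eta=1/(\beta+\lambda)$ and $\tau^2=8C_0SB^2/\log T$. Then

$$
\frac1N\sum_{j<N}\mathbb E\|\nabla f_\lambda(w_j)\|^2\le
\frac{4(\beta+\lambda)(f_\lambda(w_0)-f_{\rm low})}{\sqrt T}
+\frac{2K_0^2\kappa^2}{T^{1/4}}
+\frac{8C_0\beta^2DSB^2}{\log T}.
$$

Every term tends to zero. The gradient on the left is that of the full-rank objective, whereas [1] bounds the gradient in the factors.

Algorithm 1 requests gradients in the weights, evaluated at low-rank points. With one extra unit of rank, gradients in the factors suffice. Replace factors $U,V$ by $[U,0],[V,z]$, with $z$ standard Gaussian. If $g$ is the gradient in the weights, the gradient in the zero column is $gz$. The estimate $gzz^\top$ is unbiased for $g$ and has second moment $(n_\ell+2)\|g\|^2$.

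### 3.3 The Minimax Rate for Heterogeneous Ranks

We next show that, for wide layers, logarithmic progress is the best possible even for convex losses.

Consider one layer of multiplicity $s$, with $\|X_\zeta\|\le1$ and every $\varphi_p(\cdot;\zeta)$ convex and $1$-Lipschitz. An algorithm makes $T\ge2$ adaptive queries. In each, it chooses a client $p$ and a matrix $M\in\mathcal M_{r_p}$, where $r_p\ge1$. The client then draws a fresh $\zeta$ and reveals $X_\zeta$, together with the value and a subgradient of $\varphi_p(\cdot;\zeta)$ at $MX_\zeta$. Subgradients come from a fixed measurable selection. This model allows local steps, arbitrary aggregation and unlimited communication.

The algorithm outputs $\widehat W$ with $\|\widehat W\|\le R$. Let $\mathcal E_T$ be the minimax value of $\mathbb Ef(\widehat W)-\min_{\|W\|\le R}f(W)$. Define

$$
k_p=r_p+\Big\lceil\frac{\log_2T}{s}\Big\rceil,\qquad
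\Phi=\Bigg(\frac1{P^2}\sum_{p,q=1}^P\frac1{\max\{k_p,k_q\}}\Bigg)^{1/2}.
$$

**Theorem 4 (Minimax rate).** There are absolute constants $c,C>0$ such that:

(a) If every $r_p\ge2s$, then $\mathcal E_T\le CR\,(T^{-1/2}+\Phi)$ in all dimensions.

(b) If $\min\{m,n\}\ge6\max_pk_p$, then $\mathcal E_T\ge cR\,(T^{-1/2}+\Phi)$.

In this formula, multiplying the budget by $2^s$ adds one unit to every client's effective rank $k_p$. The upper bound uses only stochastic subgradients in $W$, with aggregation weights fixed before the client draws its sample.

## 4 Examples and Analysis

**The Hybrid Architecture.** Table 1 applies Theorem 2(a) to the stride-one $3\times3$ convolutions of the ResNet-18 in [1]. We assume $32\times32$ inputs, the usual downsampling, and normalization that does not couple examples.

*Table 1: Sufficient ranks, compared with the ranks at FedHM's ratios $1/8$, $1/4$ and $1/2$.*

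| Stage | Unrolled size | $s$ | Sufficient rank | Ranks in [1] |
|---|---|---|---|---|
| 1 | $192\times192$ | 1024 | 192 | 8, 16, 32 |
| 2 | $384\times384$ | 256 | 384 | 16, 32, 64 |
| 3 | $768\times768$ | 64 | 128 | 32, 64, 128 |
| 4 | $1536\times1536$ | 16 | 32 | 64, 128, 256 |

Even the weakest client exceeds the threshold in the last stage. In the first two stages, the theorem requires full rank. This gives a structural reason to factorize later layers, a practice motivated in [1, 6] by error propagation.

**Weak Clients.** Each pair of clients enters $\Phi$ through its stronger member, and $\Phi\le\frac1P\sum_pk_p^{-1/2}$. A small fraction of weak clients therefore causes only a proportionally small error.

## 5 Related Work

**Training with Compressed Models.** Khaled and Richtárik [2] prove convergence to a neighborhood for compressed iterates. Shulgin and Richtárik [3] characterize the irreducible bias of subnetwork training on quadratics. FedSLM [4] uses SVD-compressed clients and retains a compression term in its aggregation error. Wu et al. [7] study rank collapse under heterogeneous SVD allocation. Adapter methods such as [8] can preserve the global initialization, but their clients hold a dense base model. In our setting every evaluated matrix in a factorized layer has low rank, and the lower bounds apply to all algorithms in the stated models.

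**Low-rank Structure and Signed Averages.** Galanti et al. [9] use the fact that the number of patches bounds the rank of a sample gradient. The closest algebraic precedent for Theorem 1 is a theorem of Kovács [10], made explicit by Harman, Snowden and Zelingher [11]. Over a finite field, a formal linear combination of matrices of rank at most $s$ acts as the identity on every such matrix. Our results show that the smoothed real analogue needs rank $2s$. Sampling signed decompositions at exponential cost is familiar from quantum circuit cutting [12], and Gaussian smoothing is standard in optimization [13].

**Integral Geometry.** Lemma 2 uses classical matrix hypergeometric identities [14] and is a Gaussian instance of Radon inversion in the spirit of [15]. The idea for Theorem 2(b) comes from the non-injectivity of the cosine transform on higher Grassmannians, studied by Goodey and Howard [16] and Alesker and Bernstein [17]. We prove the version needed here directly.

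## 6 Conclusion, Limitations, and Broader Impact

Low-rank networks determine the full-rank loss once their rank reaches twice the weight-sharing multiplicity. Above that threshold the error floor can be removed, at a logarithmic rate that is optimal for wide convex problems.

These are information-theoretic results. SignedHM has exponentially large constants, and we neither charge for server computation nor report experiments. Necessity in Theorem 2 concerns the whole class of layer losses. Its examples have polynomial growth, and a particular architecture or narrower class may need less rank. Theorem 4(b) assumes fresh samples and wide layers, so it leaves open the optimal rate at fixed width as $T\to\infty$. Normalizing by batch statistics multiplies $s$ by the batch size.

One implication for privacy is that evaluating only low-rank models need not hide any part of a client's loss function.

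## Appendix A: Proofs

### A.1 Notation and Classical Facts

For a finite complex measure on matrices, put $\widehat\nu(Z)=\int e^{i\langle Z,M\rangle}d\nu(M)$. For a partition $\pi$, put

$$
(x)_\pi=\prod_{u}\prod_{v=1}^{\pi_u}\Big(x-\frac{u-1}2+v-1\Big).
$$

Let $C_\pi$ and $\chi_\pi$ be the zonal and Schur polynomials of a matrix. Both depend only on its nonzero eigenvalues, and both vanish when $\pi$ has more parts than its rank. We use the following facts.

**(Z)** [14, §§7.2–7.4]. We have $\sum_{\pi\vdash d}C_\pi(A)=(\operatorname{tr}A)^d$, and $C_\pi(A)\ge0$ for $A\succeq0$. Let $V$ be a uniform real orthonormal $n\times s$ frame, $A$ a symmetric matrix, and $\pi$ a partition with at most $s$ parts. Then

$$
\mathbb E\,C_\pi(V^\top AV)=C_\pi(A)\,(s/2)_\pi/(n/2)_\pi .
$$

For symmetric $s\times s$ matrices and $c>(s-1)/2$, the series ${}_1F_1(a;c;A)=\sum_\pi\frac{(a)_\pi}{(c)_\pi}\frac{C_\pi(A)}{|\pi|!}$, over partitions with at most $s$ parts, converges locally uniformly. It satisfies Kummer's relation

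$$
{}_1F_1(a;c;A)=e^{\operatorname{tr}A}\,{}_1F_1(c-a;c;-A).
$$

**(S)** [18, Chapter I]. Schur polynomials have nonnegative coefficients, and $(\operatorname{tr}A)^d=\sum_{\pi\vdash d}N_\pi\chi_\pi(A)$ with $N_\pi>0$. Cauchy's identity gives

$$
\sum_{\pi\vdash d}\chi_\pi(I_n)\chi_\pi(I_s)=\binom{ns+d-1}{d}.
$$

For a uniform complex orthonormal $n\times s$ frame $U$ and $\pi$ with at most $s$ parts, Schur's lemma gives $\mathbb E\chi_\pi(U^*AU)=\chi_\pi(A)\chi_\pi(I_s)/\chi_\pi(I_n)$.

### A.2 Proof of the Signed Representation

We begin by converting polynomial bounds into total variation bounds.

**Lemma 1.** (a) For each $d\ge0$ there are $t_0,\dots,t_d\in[0,1]$ and $c_0,\dots,c_d\in\mathbb C$ with $\sum|c_j|\le8^d$, such that $p(i)=\sum_jc_jp(t_j)$ for all polynomials $p$ of degree at most $d$.

(b) Let $Q$ be a complex-valued homogeneous polynomial of degree $d$ on $\mathbb R^k$, with $|Q(y)|\le A\|y\|^d$. Then $Q(y)e^{-\|y\|^2/2}=\widehat\sigma(y)$ for a measure satisfying

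$$
\|\sigma\|\le A\,2^{k/2}16^d\sqrt{d!}.
$$

Each absolute moment of $\sigma$ satisfies the same bound, up to a factor depending only on $k$ and the order of the moment.

*Proof.* (a) The case $d=0$ is trivial. Otherwise use Lagrange interpolation at $t_j=j/d$. Then $|c_j|\le(\sqrt2d)^d/(j!(d-j)!)$, so $\sum|c_j|\le(2\sqrt2e)^d\le8^d$.

(b) Write $Q=\sum a_\gamma y^\gamma$. Let $\sigma$ have density $H=(-i)^d\sum a_\gamma\mathrm{He}_\gamma$ with respect to the standard Gaussian, where $\mathrm{He}_\gamma$ are the Hermite polynomials. This measure has the required transform. For a standard complex Gaussian $z$,

$$
\mathbb E|H|^2=\sum|a_\gamma|^2\gamma!=\mathbb E|Q(z)|^2 .
$$

Part (a), applied to $t\mapsto Q(\operatorname{Re}z+t\operatorname{Im}z)$, gives $|Q(z)|\le A(8\sqrt2)^d\|z\|^d$. Also $\mathbb E\|z\|^{2d}=d!\binom{k+d-1}d\le d!\,2^{k+d}$. Both claims follow by Cauchy–Schwarz. ∎

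Next, we represent a centered Gaussian using rank $s$.

**Lemma 2.** For $n>s$, there is a measure $\mu$ on $\mathcal M_s\subset\mathbb R^{m\times n}$ with finite absolute moments, such that $\|\mu\|\le e^{Cs(m+n)}$ for an absolute constant $C$ and

$$
\widehat\mu(Z)=e^{-\|Z\|^2/2}\qquad(Z\in\mathcal M_s).
$$

*Proof.* We may assume $n-s=2a$ is even. Otherwise, construct the measure with $n+1$ columns and delete the last column.

For $Y\in\mathbb R^{m\times s}$, let $\Psi(Y)={}_1F_1(n/2;s/2;-Y^\top Y/2)$. For $Z\in\mathcal M_s$, termwise integration using (Z) gives

$$
\mathbb E_V\Psi(ZV)=\sum_\pi\frac{C_\pi(-Z^\top Z/2)}{|\pi|!}=e^{-\|Z\|^2/2}. \tag{3}
$$

The rank condition ensures that partitions with more than $s$ parts contribute nothing.

Since $(-a)_\pi=0$ when $\pi_1>a$, Kummer's relation gives

$$
\Psi(Y)=e^{-\|Y\|^2/2}\sum_{d\le as}Q_d(Y),\qquad
Q_d(Y)=\sum_{\pi\vdash d}\frac{(-a)_\pi}{(s/2)_\pi}\frac{C_\pi(Y^\top Y/2)}{d!}.
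$$

In a nonzero term, the factor indexed by $(u,v)$ has modulus at most $n/2$ in the numerator and at least $v/2$ in the denominator. The ratio therefore has modulus at most $\prod_{u\le s}n^{\pi_u}/\pi_u!\le e^{ns}$. Hence

$$
|Q_d(Y)|\le e^{ns}\|Y\|^{2d}/(2^dd!).
$$

By Lemma 1(b) and $\sqrt{(2d)!}\le2^dd!$, we have $\Psi=\widehat\sigma$ with

$$
\|\sigma\|\le e^{ns}2^{ms/2}\sum_{d\le as}16^{2d}\le e^{Cs(m+n)}.
$$

Let $\mu$ be the image of the product of $\sigma$ and the law of $V$ under $(A,V)\mapsto AV^\top$. Its transform is (3). ∎

The last lemma expresses powers of the trace through $s$-dimensional compressions.

**Lemma 3.** For $n>s$, there is a homogeneous polynomial $q_d$ of degree $d$ on $\mathbb C^{s\times s}$ such that

$$
|q_d(Y)|\le2^{ns+d}(\sqrt s\,\|Y\|)^d,\qquad \mathbb E\,q_d(U^*AU)=(\operatorname{tr}A)^d
$$

for every $n\times n$ matrix $A$ of rank at most $s$.

*Proof.* Sum over partitions of $d$ with at most $s$ parts:

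$$
q_d=\sum_\pi N_\pi\frac{\chi_\pi(I_n)}{\chi_\pi(I_s)}\chi_\pi .
$$

The identity follows from (S). Since $\chi_\pi(I_s)\ge1$, Cauchy's identity bounds each ratio by $2^{ns+d}$. If $y_1,\dots,y_s$ are the eigenvalues of $Y$, nonnegativity of the coefficients gives

$$
\sum_\pi N_\pi|\chi_\pi(Y)|\le\Big(\sum_j|y_j|\Big)^d\le(\sqrt s\,\|Y\|)^d .\qquad∎
$$

**Proof of Theorem 1.** By scaling, assume $\tau=1$. If $n\le s$, take the law of $W+G$. Otherwise it suffices to construct a complex measure with

$$
\widehat\nu(Z)=e^{i\langle W,Z\rangle-\|Z\|^2/2}\qquad(Z\in\mathcal M_s). \tag{4}
$$

Indeed, substituting $Z=\Xi X^\top$ shows that the image of $\nu$ under $M\mapsto MX$ is the law of $(W+G)X$. The same then holds for the real part of $\nu$.

Fix $d$, and take $t_j,c_j$ from Lemma 1(a). Define

$$
V_j=\operatorname{Re}U+t_j\operatorname{Im}U,\qquad Q_{d,j,U}(Z)=q_d(U^*W^\top ZV_j).
$$

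Lemmas 1(a) and 3 give

$$
\langle W,Z\rangle^d=\sum_jc_j\,\mathbb E_UQ_{d,j,U}(Z)\qquad(Z\in\mathcal M_s). \tag{5}
$$

Let $\Pi$ be the orthogonal projector onto the column space of the real matrix $V_j$. It has rank at most $s$. The polynomial $Q_{d,j,U}$ depends only on $Z\Pi$. Since $\|V_j\|_{\rm op}\le2$,

$$
|Q_{d,j,U}(Z)|\le2^{ns}\big(4\sqrt s\,\|W\|_{\rm op}\|Z\Pi\|\big)^d .
$$

Apply Lemma 1(b) on the linear space $\{M:M=M\Pi\}\subset\mathcal M_s$, whose dimension is at most $ms$. We obtain a measure $\sigma_{d,j,U}$ with

$$
\widehat\sigma_{d,j,U}(Z)=Q_{d,j,U}(Z)e^{-\|Z\Pi\|^2/2},\qquad
\|\sigma_{d,j,U}\|\le2^{ns+ms/2}\big(64\sqrt s\,\|W\|_{\rm op}\big)^d\sqrt{d!}.
$$

Let $\mu_\Pi$ be the image of the measure in Lemma 2 under $M\mapsto M(I-\Pi)$. It is supported on $\mathcal M_s$, and its transform on $\mathcal M_s$ is $e^{-\|Z(I-\Pi)\|^2/2}$. The convolution $\sigma_{d,j,U}*\mu_\Pi$ is therefore supported on $\mathcal M_{2s}$. Its transform on $\mathcal M_s$ is $Q_{d,j,U}(Z)e^{-\|Z\|^2/2}$.

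With $c_j$ and $\Pi$ depending on the indices as above, set

$$
\nu=\sum_{d\ge0}\frac{i^d}{d!}\sum_jc_j\,\mathbb E_U[\sigma_{d,j,U}*\mu_\Pi].
$$

For $x=512\sqrt s\,\|W\|_{\rm op}$, Cauchy–Schwarz gives

$$
\|\nu\|\le\|\mu\|\,2^{ns+ms/2}\sum_d\frac{x^d}{\sqrt{d!}}\le\sqrt2\,\|\mu\|\,2^{ns+ms/2}e^{x^2}.
$$

This proves (2), and the same estimate bounds every absolute moment. Summing (5) proves (4). ∎

Each term of the series depends polynomially on $W$. Thus $\nu_{W,\tau}$ is continuous in $W$ in total variation, and the sampling steps in our algorithms are measurable.

### A.3 Proof of the Rank Threshold

We first extend Theorem 1 to networks. Here $G$ perturbs only the factorized layers.

**Lemma 4.** If $f$ satisfies Assumption 1, then $\int f\,d\nu_{w,\tau}=\mathbb Ef(w+\tau G)$. If $f$ is also $C^1$ with bounded gradient, then $\int\nabla f\,d\nu_{w,\tau}=\mathbb E\nabla f(w+\tau G)$.

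*Proof.* A translate of a layer loss is a layer loss of the same multiplicity. Apply (1) for each sample and use Fubini's theorem, one layer at a time. For every shift $u$, this gives

$$
\int f(u+v)\,d\nu_{w,\tau}(v)=\mathbb Ef(u+w+\tau G).
$$

Evaluate or differentiate at $u=0$. ∎

**Proof of Theorem 2(a).** The measure $\nu_{w,\tau}$ is supported on the stated hybrid networks. By Lemma 4, the two objectives have equal Gaussian smoothings. Let $\tau\to0$ and use dominated convergence. ∎

**Proof of Theorem 2(b).** Put $k=\min\{2s,m,n\}\ge2$, $a=\lceil k/2\rceil\le s$ and $b=\lfloor k/2\rfloor$. We first construct a nonzero layer loss on $k\times k$ matrices that vanishes, with its gradient, at every singular matrix.

*Construction.* Choose an integer $\alpha>4j+4$ with $\alpha+b-1$ even. Choose an integer $J$ with $2J>\alpha+b-1$. Let $K\in\mathbb C^{k\times b}$ have columns $e_u+ie_{b+u}$, so that $K^\top K=0$. For an $a$-dimensional subspace $E$ with projector $\Pi_E$, put

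$$
\omega(E)=\operatorname{Re}\Big[\det\big(K^\top(I-\Pi_E)K\big)^J\Big].
$$

This continuous function equals $1$ when $E^\perp=\operatorname{span}(e_1,\dots,e_b)$.

For $Y\in\mathbb R^{k\times a}$, define

$$
h(Y)=\det(Y^\top Y)^{\alpha/2}\,\omega(\operatorname{col}Y),
$$

with $h(Y)=0$ if $Y$ is rank deficient. Then $h(YA)=|\det A|^\alpha h(Y)$ for $a\times a$ matrices $A$. The function $\omega$ is polynomial in the bounded matrix $Y(Y^\top Y)^{-1}Y^\top$. On bounded sets, derivatives of $h$ of order $l\le j$ are therefore $O(\det(Y^\top Y)^{\alpha/2-2l})$. They vanish faster than the distance to the rank-deficient matrices, so $h\in C^j$.

Let $X$ be a uniform orthonormal $k\times a$ frame and $E=\operatorname{col}X$. Set

$$
F(W)=\mathbb E[\omega(E)\,h(WX)].
$$

This is a layer loss, homogeneous of degree $a\alpha$, and $F(I)=\mathbb E\,\omega(E)^2>0$.

*Conditioning.* Suppose $We=0$ for a unit vector $e$. Almost surely, $H=E+\mathbb Re$ has dimension $a+1$. Let $z$ be a unit normal to $E$ in $H$, with a random sign.

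The variable $\langle z,e\rangle^2=\|(I-\Pi_E)e\|^2$ has law $\mathrm{Beta}(b/2,a/2)$. Under the uniform measure on the sphere of $H$, its law would be $\mathrm{Beta}(1/2,a/2)$. The orthogonal maps fixing $e$ preserve the law of $E$ and act transitively on pairs $(H,z)$ with given $\langle z,e\rangle$. Hence, conditionally on $H$, the density of $z$ on the sphere of $H$ is proportional to $|\langle z,e\rangle|^{b-1}$.

*The factor $h$ has low degree.* Let $X_0$ be an orthonormal basis of $H\cap e^\perp$, and put $t=-X_0^\top z/\langle z,e\rangle$. Then $X_0+et^\top$ is a basis of $E$ with Gram determinant $\langle z,e\rangle^{-2}$. For any matrix $A$,

$$
h((W+\varepsilon A)X)=|\langle z,e\rangle|^\alpha\,h\big(WX_0+\varepsilon(AX_0+Ae\,t^\top)\big).
$$

At $\varepsilon=0$, both the value and the derivative equal $|\langle z,e\rangle|^\alpha$ times an affine function of $t$. After multiplication by the conditional density, each becomes a polynomial in $z$ of degree $\alpha+b-1$, because that number is even.

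*The factor $\omega$ is harmonic of higher degree.* Let $N_H$ be an orthonormal basis of $H^\perp$, which has $b-1$ columns. Define $c\in\mathbb C^k$ by $c^\top y=\det(K^\top[N_H,y])$. Then $\omega(E)=\operatorname{Re}[(c^\top z)^{2J}]$.

Cofactor expansion shows that $c$ lies in the column space of $K$, so $c^\top c=0$. Also $c^\top N_H=0$, so $c\in H+iH$. Thus $\omega(E)$ is a spherical harmonic of degree $2J$ in $z$. It is orthogonal to every polynomial of lower degree. Taking expectations gives $F(W)=0$ and $\nabla F(W)=0$.

*The two objectives.* Extend $F$ to $m\times n$ matrices through their upper-left $k\times k$ block. That block is singular on $\mathcal M_r$. Let $W_\circ$ be $I_k$ padded with zeros. Euler's identity gives $\nabla F(W_\circ)\ne0$.

Choose an integer $l$ with $2l>a\alpha$, and put

$$
q(W)=\sum_{u=1}^n\|(W-W_\circ)e_u\|^{2l},\qquad f_\pm=q\pm F .
$$

Sums of layer losses are layer losses, by mixing their sample distributions and padding $X$ with zero columns. Both $f_\pm$ are coercive, and their values and gradients agree on $\mathcal M_r$. Finally,

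$$
\max_\pm\|\nabla f_\pm\|\ge\max\{\|\nabla q\|,\|\nabla F\|\}.
$$

The right side is continuous and tends to infinity with $\|W\|$. It is nowhere zero, since $\nabla q$ vanishes only at $W_\circ$. Its infimum is therefore positive. ∎

### A.4 Convergence Proof

**Proof of Theorem 3.** Since $(1-\eta\lambda)B+\eta\kappa\le B$, every factorized layer has norm at most $B$ throughout the run. By (2), $\|\nu_{w_j,\tau}\|\le K_0T^{1/8}$.

Condition on $w_j$. By Lemma 4, each $\Lambda_ig_i$ has mean $\mathbb E\nabla f(w_j+\tau G)$, which is within $\beta\tau\sqrt D$ of $\nabla f(w_j)$. Its second moment is at most $K_0^2T^{1/4}\kappa^2$. Since $\|\nabla f(w_j)\|\le\kappa$, projection cannot increase the error. Thus

$$
\mathbb E\|\hat g_j-\nabla f(w_j)\|^2\le\beta^2\tau^2D+K_0^2T^{1/4}\kappa^2/N .
$$

The function $f_\lambda$ is $(1/\eta)$-smooth, so

$$
f_\lambda(w_{j+1})\le f_\lambda(w_j)-\frac\eta2\|\nabla f_\lambda(w_j)\|^2+\frac\eta2\|\hat g_j-\nabla f(w_j)\|^2 .
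$$

Take expectations, sum over $j$, and use $N\ge\sqrt T/2$. ∎

### A.5 Proof of the Minimax Rate

For positive integers $l_p$ and any set $\mathcal P$ of clients, expanding the square gives

$$
\sum_{u\ge1}\Big(\frac1P\sum_{p\in\mathcal P}\frac{\mathbf 1[u\le l_p]}{l_p}\Big)^2=\frac1{P^2}\sum_{p,q\in\mathcal P}\frac1{\max\{l_p,l_q\}}. \tag{6}
$$

**Proof of Theorem 4(a).** Let $k_0=\lfloor\log T/(24C_0s)\rfloor$. Then $k_p\le C_1\max\{r_p,k_0\}$ for an absolute constant $C_1$. Call a client *weak* if $r_p<k_0$, and *strong* otherwise. Let $\theta$ be the fraction of weak clients. If $\theta=0$, omit all terms involving them.

At the current iterate $W$, with $\|W\|\le R$, choose a client uniformly and form its query as follows.

- For a strong client, let $M=\widetilde M$ be the rank-$r_p$ truncated SVD of $W$, and let $\Lambda=1$.
- For a weak client, let $V$ contain the leading $k'=\min\{k_0,n\}$ right singular vectors of $W$. Sample $(A,\Lambda)$ from $\nu_{I_{k'},\tau}$ with $\tau=k_0^{-1/2}$, and query $M=WVAV^\top\in\mathcal M_{2s}$. By (2), $|\Lambda|\le e^{3C_0sk_0}\le T^{1/8}$. For the analysis, put $\widetilde M=WV(I+\tau G)V^\top$.

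Let $g(Y;\zeta)$ be the client's subgradient selection, and set $\hat g=\Lambda\,g(MX;\zeta)X^\top$. By (1),

$$
\mathbb E\hat g=\mathbb E[g(\widetilde MX;\zeta)X^\top],\qquad \mathbb E\|\hat g\|^2\le1+\theta T^{1/4}.
$$

For any $Y$ and $W_*$, convexity and the Lipschitz bound give

$$
\varphi(WX)-\varphi(W_*X)\le\langle g(Y)X^\top,W-W_*\rangle+2\|Y-WX\|.
$$

Therefore

$$
f(W)-f(W_*)\le\langle\mathbb E\hat g,W-W_*\rangle+2\,\mathbb E\|(\widetilde M-W)X\|. \tag{7}
$$

Let $\sigma_u$ be the singular values of $W$. For a strong client,

$$
\|(\widetilde M-W)X\|\le\sigma_{r_p+1}\le r_p^{-1}\sum_{u\le r_p}\sigma_u .
$$

By Cauchy–Schwarz and (6), strong clients contribute at most $\sqrt{C_1}R\Phi$ to the last expectation in (7).

For a weak client, that expectation is at most $\sigma_{k_0+1}+\tau R\le2R/\sqrt{k_0}$. Pairs of weak clients show that $\theta^2/k_0\le C_1\Phi^2$. So weak clients contribute at most $2\sqrt{C_1}R\Phi$.

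Run projected stochastic subgradient descent from $0$, using $\hat g$ and step size $R/\sqrt{T(1+\theta T^{1/4})}$. Output the average iterate. Telescoping the squared distance to a minimizer and applying (7) bounds the expected error by

$$
R\sqrt{\frac{1+\theta T^{1/4}}T}+6\sqrt{C_1}R\Phi\le\frac R{\sqrt T}+R\theta T^{-1/4}+6\sqrt{C_1}R\Phi .
$$

Since $k_0\le\sqrt T$, we have $\theta T^{-1/4}\le\theta/\sqrt{k_0}\le\sqrt{C_1}\Phi$. ∎

**Proof of Theorem 4(b).** We construct two convex problems that differ only where low-rank queries rarely land.

*Construction.* Let $a_u=\frac1P\sum_p\mathbf 1[u\le k_p]/k_p$. This sequence is nonincreasing and has Euclidean norm $\Phi$ by (6). Let $W_\circ$ be diagonal, with entries $d_u=Ra_{\lceil u/6\rceil}/(3\Phi)$. The dimension assumption ensures that all nonzero entries fit, and $\frac76\|W_\circ\|=\frac{7\sqrt6}{18}R<R$.

Put $b_p=d_{6k_p}>0$. Then

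$$
\bar b:=\frac1P\sum_pb_p=\frac R{3\Phi P^2}\sum_{p,q}\frac{\mathbf 1[k_q\ge k_p]}{k_q}\ge\frac{R\Phi}6 .
$$

Client $p$ draws $\Theta$ uniformly from the unit Frobenius sphere of $\mathbb R^{6k_p\times s}$. It sets $X=\operatorname{diag}(b_p/d_u)_{u\le6k_p}\Theta$. We pad both matrices with zero rows. Then $\|X\|\le1$ and $W_\circ X=b_p\Theta$. Define

$$
\varphi_p^\pm(Y;\Theta)=\max\Big\{\|Y-b_p\Theta\|,\ \frac{b_p}4\pm\frac12\langle Y-b_p\Theta,\Theta\rangle\Big\}.
$$

These losses are convex and $1$-Lipschitz. Each is at least $b_p/6$, with equality at $Y=(1\mp\frac16)b_p\Theta$. Hence $\min f^\pm=\bar b/6$, attained at the feasible point $(1\mp\frac16)W_\circ$. Also $\varphi_p^++\varphi_p^-\ge b_p/2$. At every $W$, the two excess losses are therefore nonnegative and sum to at least $\bar b/6$.

*Indistinguishability.* The two losses agree near $MX$ unless $\|MX-b_p\Theta\|\le b_p/2$. Let $\Pi$ project onto $\operatorname{col}M$. The exceptional event implies $\|\Pi\Theta\|^2\ge3/4$.

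The compression of $\Pi$ to the first $6k_p$ coordinates is dominated by a projector of rank $k_p$. Put $l=k_ps\ge1+\log_2T$. For independent chi-squared variables, the probability of the event is at most

$$
\Pr\big(\chi_l^2\ge3\chi_{5l}^2\big)\le\mathbb E\,e^{(\chi_l^2-3\chi_{5l}^2)/4}=2^{l/2}(5/2)^{-5l/2}\le4^{-l}\le\frac1{4T^2}. \tag{8}
$$

This holds conditionally on the past, because the sample is drawn after $M$ is chosen.

Run any algorithm on both problems with the same randomness. With probability at least $3/4$, all replies and hence the outputs coincide. One of the two expected errors is then at least

$$
\frac12\cdot\frac34\cdot\frac{\bar b}6\ge\frac{R\Phi}{96}.
$$

*The sampling term.* We use the classical two-point argument. Give every client the loss $\zeta W_{11}$, where $\zeta\in\{-1,1\}$ has mean $\pm\delta$ and $\delta=1/(4\sqrt T)$. The excess losses of the two problems sum to $2\delta R$. The divergence between the transcripts is at most $4T\delta^2=1/4$, so Pinsker's inequality bounds their total variation distance by $1/2$. One expected error is at least $R/(8\sqrt T)$. Combining the two lower bounds proves the claim. ∎

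**Remark.** The exponential cost in Theorem 1 is necessary. Take $W=I_{6k}$ with $k\ge2s$, take $\tau^2=1/(48k)$, and let $\Theta$ be uniform on the unit sphere of $\mathbb R^{6k\times s}$. By Markov's inequality, the event $\|M\Theta-\Theta\|\le1/2$ has probability at least $1/2$ when $M=W+\tau G$. By the calculation in (8), it has probability at most $4^{-ks}$ for each fixed $M\in\mathcal M_k$. Every measure on $\mathcal M_k$ satisfying (1) therefore has total variation at least $4^{ks}/2$. The bound (2) is $e^{60C_0ks}$, so at this scale its exponent is optimal up to a constant.
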